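\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vect}{vec}

\title{The Optimal Reference Scaling Factor in Holographic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal exponent is determined for worst-case reference design in linear holographic phase retrieval. When an $n\times n$ specimen is imaged beside an $n\times n$ reference on an $m\times m$ detector, the error due to Poisson noise is governed by a reference scaling factor. Barmherzig, Sun, Li, Lane and Cand\`es bounded this factor below by $1/m^4$, while for their references it reaches order $n^2/m^4$. We show that the best uniform bound, over all references and all exact linear algorithms, is $n^{1/2+o(1)}/m^4$. It is attained by an explicit binary reference with a new deconvolution algorithm. With $N_p$ photons, the worst-case expected squared error falls from order $n^6/N_p$ to $n^{9/2+o(1)}/N_p$.
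\end{abstract}

\section{Introduction}

\subsection{Holographic Phase Retrieval and Reference Design}
In holographic coherent diffraction imaging, an unknown specimen $X$ and a known reference $R$ are illuminated together, and a detector counts photons in the far field. The associated inverse problem is
\begin{align*}
&\textbf{Given}\quad R\in\mathbb C^{n\times n}\ \text{ and noisy values of }\ Y=\big|\widehat{[X,R]}\big|^2\in\mathbb R^{m\times m},\\
&\textbf{Recover}\quad X\in\mathbb C^{n\times n}.
\end{align*}
Part of the autocorrelation of $[X,R]$ is linear in $X$, so a linear algorithm can solve the problem. How much such an algorithm amplifies noise depends on $R$, which the experimenter is free to choose.

Barmherzig, Sun, Li, Lane and Cand\`es~\cite{BSLLC} turned this choice into an optimization problem. They showed that the expected squared error of their Referenced Deconvolution algorithm is proportional to a weighted sum of the entries of $Y$. They called the array of weights the \emph{reference scaling factor}, and proved that each weight is at least $1/m^4$. They also computed the weights for the pinhole, slit and block references. The block attains $1/m^4$ at frequency zero, but in all three cases the average and the maximum have order $n^2/m^4$.

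\subsection{Other References and Algorithms}
The dual reference of~\cite{Dual} combines a pinhole and a block in a larger layout. It improves on both, although the average of its scaling factor still has order $n^2/m^4$. References with sharp edges can be deconvolved by differentiation, as in HERALDO~\cite{HERALDO}, and Martin et al.~\cite{Martin} demonstrated holography with almost arbitrary reference shapes. Uniformly redundant arrays give large gains in experiments~\cite{URA}. The usual inverse filters for such arrays need a gap as wide as the specimen between $X$ and $R$; see~\cite{BS}. Maximum likelihood estimation~\cite{BS} and learned references~\cite{Learned} have been studied numerically. For the adjacent layout $[X,R]$, we know of no earlier result that narrows the range from $1/m^4$ to $n^2/m^4$ by a power of $n$.

\subsection{Our Contributions}
We keep the layout, normalization and noise model of~\cite{BSLLC}, and optimize over both the reference and the linear algorithm.
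\begin{itemize}
\item For every complex reference and every exact linear algorithm, the average of the scaling factor is at least $\sqrt n/(6(2+\log n)m^4)$ (Theorem~\ref{thm:lower}).
\item For each $\eps>0$ we construct a reference with entries in $\{0,1\}$, and an algorithm, whose scaling factor is at most $C_\eps n^{1/2+\eps}/m^4$ at every frequency (Theorem~\ref{thm:upper}). The algorithm has to change: under Referenced Deconvolution the average is at least $n^2/m^4$ for every reference.
\item For specimens of energy at most $E\le n^2$, the smallest worst-case error is $E(n^2+E\sqrt n)/N_p$ up to a factor $n^{o(1)}$ (Theorem~\ref{thm:risk}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:alg} describes the admissible algorithms and presents the new design. Section~\ref{sec:err} proves the error bounds, and Section~\ref{sec:disc} discusses their scope. Two lemmas used in the design are proved in the appendices.

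\section{Linear Recovery and the Staircase Reference}\label{sec:alg}

\subsection{Linear Recovery Schemes}
The entries of $X$ and $R$ have modulus at most $1$, indices start at $0$, and $m\ge4n-1$. The hat denotes the unnormalized $m\times m$ discrete Fourier transform. The data have independent entries
\[
\wt Y(k)\sim\frac{\|Y\|_1}{N_p}\,\mathrm{Pois}\Big(\frac{N_p}{\|Y\|_1}Y(k)\Big),
\qquad \|Y\|_1=m^2\big(\|X\|_F^2+\|R\|_F^2\big).
\]

\begin{definition}
A \emph{linear scheme} is a reference $R$ together with a map $\vect(\wt X)=T\vect(\wt Y)+x_0$ that returns every specimen $X$ from its noiseless data. Its \emph{scaling factor} is $S(k)=\|T(:,k)\|^2$ for $k\in\{0,\dots,m-1\}^2$. We write $\ol S=m^{-2}\sum_kS(k)$.
\end{definition}

Since $\wt Y(k)$ has mean $Y(k)$ and variance $\|Y\|_1Y(k)/N_p$, the error formula of~\cite{BSLLC} holds for every linear scheme:
\begin{equation}\label{eq:error}
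\mathbb E\|\wt X-X\|_F^2=\frac{\|Y\|_1}{N_p}\langle S,Y\rangle .
\end{equation}

\subsection{Reduction to Deconvolution}
We identify an array $X$ with the polynomial $X(z,w)=\sum_tX(t_1,t_2)z^{t_1}w^{t_2}$. The norm of a polynomial is the Euclidean norm of its coefficients, and an unmarked norm of a linear map is its operator norm.

Let $\alpha(s)=m^{-2}\sum_kY(k)e^{2\pi\ii k\cdot s/m}$ be the autocorrelation of $[X,R]$, and put
\begin{equation}\label{eq:Z}
Z(t_1,t_2)=\alpha(t_1-n+1,\;t_2-2n+1),\qquad 0\le t_1\le 2n-2,\quad 0\le t_2<n.
\end{equation}
These horizontal lags are at most $-n$, so each term of $Z$ pairs a pixel of $X$ with a pixel of $R$. With $\rho(t_1,t_2)=\ol{R(n-1-t_1,n-1-t_2)}$, we obtain
\begin{equation}\label{eq:conv}
Z(z,w)\equiv\rho(z,w)X(z,w)\pmod{w^n}.
\end{equation}
Let $\mathcal M$ be the matrix of $X\mapsto Z$. It has $n(2n-1)$ rows and $n^2$ columns.

\begin{lemma}\label{lem:red}
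Every left inverse $W$ of $\mathcal M$ gives a linear scheme with $S(k)=m^{-4}\|We_k\|^2$, where $e_k(t)=e^{2\pi\ii k\cdot t/m}$. Conversely, for every linear scheme there is a left inverse $W$ of $\mathcal M$ such that
\begin{equation}\label{eq:red}
m^4\ol S\ \ge\ \|W\|_F^2\ \ge\ n^2/\|R\|_F^2\ \ge\ 1.
\end{equation}
\end{lemma}
\begin{proof}
A unit change in $Y(k)$ changes $Z$ by $m^{-2}e_k$ times a unimodular constant. This gives the first claim.

For the converse, write $T\vect(Y)=W'\alpha$. By Parseval's identity, $m^4\ol S=\|W'\|_F^2$. Exactness on an open set of specimens is a polynomial identity in the entries of $X$ and $\ol X$. The coefficient of $X(t)\ol{X(t')}$ in this identity shows that the column of $W'$ at lag $t-t'$ is zero. Thus $W'$ ignores all lags with $|s_1|,|s_2|<n$.

The part of $\alpha$ that is complex linear in $X$ is supported on $|s_1|<n$, $-2n<s_2<0$, and $W'$ must map it to $X$. Hence the restriction $W$ of $W'$ to the lags in \eqref{eq:Z} is a left inverse of $\mathcal M$. Finally, each of the $n^2$ rows of $W$ has product $1$ with a column of $\mathcal M$, and these columns have norm at most $\|R\|_F\le n$.
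\end{proof}

\begin{remark}\label{rem:RD}
Referenced Deconvolution keeps only the entries of $Z$ with $t_1<n$. It inverts a square triangular matrix with diagonal $\rho(0,0)$. The inverse has $n^2$ diagonal entries of modulus at least $1$, so $\ol S\ge n^2/m^4$ whatever the reference.
\end{remark}

\subsection{The Staircase Reference}
Fix an integer $K\ge3$. Throughout the construction, $n$ is large in terms of $K$, and $c,C$ are positive constants that depend only on $K$. An exponent $O(1)$ is bounded by an \emph{absolute} constant. Set
\[
q=K^3,\qquad D=6q^2,\qquad G=KD,\qquad H=G+2,\qquad L=\lfloor n/G\rfloor .
\]
Let $Q$ be the largest power of two with $Q^{4Kq}\le n$, and let $J=Q^q$ and $\Lambda=Q^{4K}$. Then
\begin{equation}\label{eq:par}
J^{4K}\le n\le CJ^{4K},\qquad \Lambda^2\le J,\qquad \Lambda^K\le J^2,\qquad \Lambda^{K^2}=J^4 .
\end{equation}
For $0\le l<K$ and $0\le i\le q$, define
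\[
h_i=Q^{Ki},\qquad A_{l,i}=Q^{l(q-i)}\Lambda^{l(K-l)}.
\]

We use the Golay--Rudin--Shapiro polynomials~\cite{Golay,Rudin}, given by $a_1=b_1=1$, $a_{2N}=a_N+w^Nb_N$ and $b_{2N}=a_N-w^Nb_N$. Their coefficients are $\pm1$, and
\begin{equation}\label{eq:golay}
|a_N(w)|^2+|b_N(w)|^2=2N\qquad(|w|=1).
\end{equation}
Replacing each coefficient $-1$ by $0$ gives polynomials $a_N^+$ and $b_N^+$. The vertical pattern of the reference comes from the following lemma, proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
There is an explicit polynomial $p(z)$ of degree less than $L$, with coefficients in $\{0,1\}$, such that $\|px\|^2\ge cn\|x\|^2$ for all polynomials $x$ of degree less than $n$.
\end{lemma}

\begin{definition}
The \emph{staircase reference} is given by $\rho(z,w)=p(z)\,\sigma(z^L,w)\bmod w^n$, where
\[
\sigma(u,w)=\frac1{1-w}+\sum_{l=1}^{K-1}\sum_{i=0}^{q-1}u^{lD+2i}\,\frac{1-w^{h_i}}{1-w}
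\Big(a^+_{A_{l,i}^2}(w^{h_i})+u\,b^+_{A_{l,i}^2}(w^{h_i})\Big).
\]
\end{definition}

The powers of $u$ in this formula are distinct and less than $G$. Each multiplies a power series in $w$ with coefficients in $\{0,1\}$. Since $\deg p<L$, we have $R\in\{0,1\}^{n\times n}$.

The idea is as follows. The truncation in \eqref{eq:conv} means that column $n-1-j$ of $X$ meets only $j+1$ columns of the reference. Long horizontal codes therefore help the columns with large $j$, but interfere with those with small $j$. The steps $l$ offer codes of geometrically growing lengths, and each column is decoded from the longest one it can use. The index $i$ handles low horizontal frequencies, where the positive mean of a binary pattern would otherwise dominate the code.

\subsection{Staircase Deconvolution}
Let $\mathcal P_N$ be the space of polynomials in $u$ of degree less than $N$. Put $\psi=(1-w)\sigma$, and let $\Psi(w):\mathcal P_H\to\mathcal P_{2H}$ be multiplication by $\psi(\cdot,w)$. A matrix Laurent polynomial $F(w)$ has \emph{delay at most $j$} if $w^jF(w)$ is a polynomial. Appendix~\ref{app:filter} constructs the following filters.

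\begin{lemma}\label{lem:filter}
For each $0\le j<n$ there is a matrix Laurent polynomial $\Phi_j(w):\mathcal P_{2H}\to\mathcal P_H$, of delay at most $\min(j,J^{2K+8})$, such that
\[
\Phi_j\Psi=I,\qquad \max_{|w|=1}\|(1-w)\Phi_j(w)\|^2\le\frac{J^{2K+O(1)}}{j+1}.
\]
\end{lemma}

The algorithm applies these filters after a standard polyphase splitting~\cite{Vai}. The factor $1-w$ is the differencing step familiar from~\cite{HERALDO}.

\begin{algorithm}[Staircase Deconvolution]\label{alg}
Given $\wt Y$, proceed as follows.
\begin{enumerate}
\item Compute $\wt Z$ as in \eqref{eq:Z}, and write $\wt Z(z,w)=\sum_{r=0}^{L-1}z^r\wt Z_r(z^L,w)$.
\item For $0\le j<n$, let $\wt x_{r,j}\in\mathcal P_H$ be the coefficient of $w^{n-1}$ in $w^j(1-w)\Phi_j(w)\wt Z_r(\cdot,w)$.
\item Let column $n-1-j$ of $\wt X$ be the polynomial $x$ of degree less than $n$ that minimizes $\|px-\sum_rz^r\wt x_{r,j}(z^L)\|$.
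\end{enumerate}
\end{algorithm}

This is a linear scheme. Indeed, since $n+L\le HL$, we can write $pX=\sum_rz^rx_r(z^L,w)$ with $x_r(\cdot,w)\in\mathcal P_H$. For noiseless data, \eqref{eq:conv} gives $(1-w)Z_r\equiv\Psi x_r$ modulo $w^n$. Multiplication by the polynomial $w^j\Phi_j$ preserves this congruence. Step~2 therefore returns the coefficient of $w^{n-1-j}$ in $x_r$, and Step~3 returns the corresponding column of $X$.

\section{Error Analysis and Optimality}\label{sec:err}

\subsection{A Lower Bound for All References}
The proof follows the growth of a determinant as we add the rows of $W$ that recover successive columns of $X$. Its monotonicity step adapts the classical prediction argument for Toeplitz determinants; see~\cite{CT}. The exponent $1/2$ arises because a column of $Z$ is about twice as long as a column of $X$.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ and every linear scheme,
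\[
\max_kS(k)\ \ge\ \ol S\ \ge\ \frac{\sqrt n}{6(2+\log n)}\cdot\frac1{m^4}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:red} we may assume $n\ge2$. Let $W$ be as in that inequality. Let $M_t$ be the $(2n-1)\times n$ matrix of convolution with column $t$ of $\rho$, and put $M(w)=\sum_tM_tw^t$. The $(s,t)$ block of $\mathcal M$ is $M_{s-t}$ for $s\ge t$, and zero otherwise. Divide $W$ into $n\times(2n-1)$ blocks $W_{t,s}$, and set
\[
\Gamma_j(w)=\sum_{s=0}^{n-1}W_{n-1-j,s}\,w^{n-1-s}\qquad(0\le j<n).
\]
The identity $W\mathcal M=I$ says that
\begin{equation}\label{eq:bezout}
\Gamma_j(w)M(w)\equiv w^jI\pmod{w^n}.
\end{equation}
For a matrix polynomial $F$, let $[F]_N$ be the matrix of multiplication by $F$ modulo $w^N$. For $\lambda>0$, $0\le j\le n$ and $1\le N\le n$, define
\[
B_{j,N}=I+\lambda n\sum_{i<j}[\Gamma_i]_N^*[\Gamma_i]_N,\qquad
\varphi_{j,N}=\frac{\log\det B_{j,N}}{nN}.
\]
The matrix $B_{n,n}$ has order $n(2n-1)$ and trace at most $n(2n-1)+\lambda n^2\|W\|_F^2$. The arithmetic--geometric mean inequality gives
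\begin{equation}\label{eq:top}
\varphi_{n,n}\le2\log\big(1+\lambda\|W\|_F^2\big).
\end{equation}

\emph{Monotonicity in $N$.} Fix $j$. Deleting the first block row and column of $B_{j,N}$ leaves $B_{j,N-1}$. If $\Delta_N$ is the corresponding Schur complement, with $\Delta_1=B_{j,1}$, then $\det B_{j,N}=\prod_{s\le N}\det\Delta_s$. Moreover, $v^*\Delta_Nv$ is the minimum of
\[
\|y\|^2+\lambda n\sum_{i<j}\|\Gamma_iy\bmod w^N\|^2
\]
over vector polynomials $y$ of degree less than $N$ with $y(0)=v$. Reducing everything modulo $w^{N-1}$ cannot increase this expression, so $\Delta_N\succeq\Delta_{N-1}$. Hence $\varphi_{j,N}$ is nondecreasing in $N$.

\emph{Growth in $j$.} Suppose $j<N$, and let $U$ be the restriction of $[M]_N$ to inputs of degree less than $N-j$. By \eqref{eq:bezout}, $[\Gamma_i]_NU$ is an isometry for each $i\le j$. In particular $U$ is injective, and
\[
P:=U^*B_{j,N}U=U^*U+\lambda njI,\qquad U^*B_{j+1,N}U=P+\lambda nI.
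\]
The ratio $\det(P+\lambda nI)/\det P$ is the determinant of the compression of $B_{j,N}^{-1/2}B_{j+1,N}B_{j,N}^{-1/2}\succeq I$ to the range of $B_{j,N}^{1/2}U$. By interlacing, it is at most $\det B_{j+1,N}/\det B_{j,N}$.

Each column of $U$ has squared norm at most $nN$. The $n(N-j)$ eigenvalues of $P$ therefore have mean at most $n(N+\lambda j)$. Since $x\mapsto\log(1+\lambda n/x)$ is convex and decreasing,
\begin{equation}\label{eq:inc}
\varphi_{j+1,N}-\varphi_{j,N}\ge\Big(1-\frac jN\Big)\log\Big(1+\frac{\lambda}{N+\lambda j}\Big).
\end{equation}

\emph{Summation.} Take $\beta=\lceil\log n\rceil+1$ and $\lambda=\beta^2$. Let $N_0=1$, and $N_j=\min(\beta j,n)$ for $1\le j<n$. For $j\ge1$ we have $\lambda/(N_j+\lambda j)\ge(1-1/\beta)/j$ and $j/N_j\le1/\beta+j/n$. By concavity of the logarithm, the right side of \eqref{eq:inc} at $N=N_j$ is at least $(1-2/\beta-j/n)\log(1+1/j)$. The $N_j$ are nondecreasing and $\varphi_{0,N}=0$, so monotonicity gives
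\[
\varphi_{n,n}\ge\sum_{j=0}^{n-1}\big(\varphi_{j+1,N_j}-\varphi_{j,N_j}\big)
\ge\log(1+\lambda)+\Big(1-\frac2\beta\Big)\log n-1\ge\log(\beta^2n)-3 .
\]
Combining this with \eqref{eq:top}, $\beta\ge2$ and $\|W\|_F\ge1$, we get
\[
\tfrac54\beta^2\|W\|_F^2\ge1+\beta^2\|W\|_F^2\ge e^{-3/2}\beta\sqrt n .
\]
Thus $\|W\|_F^2\ge\sqrt n/(6\beta)$, and $\beta\le2+\log n$.
\end{proof}

\subsection{The Scaling Factor of the Staircase Reference}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is $C_\eps$ with the following property. For all $n$ and all $m\ge4n-1$, there is a linear scheme with $R\in\{0,1\}^{n\times n}$ such that
\[
S(k)\le C_\eps\,\frac{n^{1/2+\eps}}{m^4}\qquad\text{for all }k\in\{0,\dots,m-1\}^2 .
\]
\end{theorem}
\begin{proof}
Let $W$ be the map $\wt Z\mapsto\wt X$ of Algorithm~\ref{alg}. By Lemma~\ref{lem:red}, we must bound its output on $\wt Z=e_k$. For this input, $\wt Z_r=v_r\sum_{s<n}\xi^sw^s$, where $|\xi|=1$, $v_r\in\mathcal P_{2H}$ and $\sum_r\|v_r\|^2=2n-1$.

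Up to a unimodular factor, $\wt x_{r,j}$ is obtained by truncating $w^j(1-w)\Phi_j(w)$ to degrees less than $n$, evaluating at $\ol\xi$, and applying the result to $v_r$. Truncation is convolution on the circle with a Dirichlet kernel, whose $L^1$ norm is $O(\log n)$. Lemma~\ref{lem:filter} therefore gives
\[
\|\wt x_{r,j}\|^2\le C(\log n)^2\,\frac{J^{2K+O(1)}}{j+1}\,\|v_r\|^2 .
\]
By Lemma~\ref{lem:code}, Step~3 has squared norm at most $C/n$. Summing over $r$ and $j$ and using \eqref{eq:par},
\[
\|We_k\|^2\le C(\log n)^3J^{2K+O(1)}\le n^{1/2+O(1)/K}.
\]
Choose $K$ so that the last exponent is at most $1/2+\eps$. For the finitely many $n$ that are too small for this $K$, use the pinhole $\rho=1$ and enlarge $C_\eps$.
\end{proof}

\subsection{Reference Design Optimality}
For $0<E\le n^2$, let
\[
\mathcal R(n,E)=\inf_{\text{linear schemes}}\ \sup_{\|X\|_F^2\le E}\ \mathbb E\|\wt X-X\|_F^2 ,
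\]
where the entries of $X$ still have modulus at most $1$. The case $E=n^2$ includes all specimens.

\begin{theorem}\label{thm:risk}
For every $\eps>0$,
\[
\frac{E}{N_p}\Big(n^2+\frac{E\sqrt n}{6(2+\log n)}\Big)\ \le\ \mathcal R(n,E)\ \le\ C_\eps n^\eps\,\frac E{N_p}\big(n^2+E\sqrt n\big).
\]
The upper bound is achieved by a reference with entries in $[0,1]$, and for $E=n^2$ by a binary reference. In particular, $\mathcal R(n,n^2)=n^{9/2+o(1)}/N_p$.
\end{theorem}
\begin{proof}
Give $X$ independent, equiprobable entries $\pm\sqrt E/n$. The mean of $Y(k)$ is then at least $E$, and $\|Y\|_1$ is constant. Averaging \eqref{eq:error} shows that some specimen has error at least
\begin{equation}\label{eq:avg}
m^4\ol S\,E\big(E+\|R\|_F^2\big)/N_p .
\end{equation}
The lower bound follows from Theorem~\ref{thm:lower} and \eqref{eq:red}.

In the other direction, \eqref{eq:error} is at most $m^4\max_kS(k)\,(E+\|R\|_F^2)^2/N_p$. For $E=n^2$, apply Theorem~\ref{thm:upper}. For general $E$, put
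\[
\ell=J^{2K+8},\qquad \gamma=e^{-1/\ell},\qquad \theta=\min\big(1,\sqrt E\,n^{-3/4}\big).
\]
Replace the staircase $\rho(z,w)$ by $\theta\rho(z,\gamma w)$, and the filter $(1-w)\Phi_j(w)$ by $\theta^{-1}(1-\gamma w)\Phi_j(\gamma w)$. The algorithm remains exact. The maximum principle for the polynomial $w^\ell(1-w)\Phi_j(w)$ shows that the supremum of the filter on the circle grows by a factor at most $e/\theta$. The proof of Theorem~\ref{thm:upper} now gives $m^4S(k)\le\theta^{-2}n^{1/2+O(1)/K}$. Also
\[
\|R\|_F^2\le\theta^2n\sum_{t\ge0}\gamma^{2t}\le C\theta^2n\ell\le n^{O(1)/K}E .
\]
The error is thus at most $n^{O(1)/K}\max(n^2E,\sqrt nE^2)/N_p$, and we take $K$ large. For bounded $n$, use $\rho=\theta$.
\end{proof}

By Remark~\ref{rem:RD} and \eqref{eq:avg}, Referenced Deconvolution has worst-case error at least $n^2E^2/N_p$ with any reference. At $E=n^2$, the new scheme therefore gains a factor $n^{3/2-o(1)}$ over every design for that algorithm.

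\section{Discussion}
In the adjacent layout, the best uniform scaling factor is $n^{1/2+o(1)}/m^4$. The lower bound allows complex references and the construction is binary, so phase plates cannot improve on the exponent reached by apertures in an opaque screen.

The optimality is asymptotic and concerns the worst specimen. The constant $C_\eps$ is very large, and we claim no advantage at practical image sizes. The block reference may also remain preferable for very smooth specimens. The lower bound does not cover biased or nonlinear estimators, and we do not know whether they can achieve an exponent below $9/2$. It also remains to determine the subpolynomial factor between Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\appendix
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Here $c_0,C_0$ denote positive absolute constants, which may change from line to line. Let $g=\lfloor L/4\rfloor$, let $\eta>0$ be small in terms of $K$, and let $d$ be the power of two in $(\eta^4g/2,\eta^4g]$. Define
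\[
p(z)=1+z+\dots+z^{g-1}+z^{2g}a_d^+(z)+z^{3g}b_d^+(z).
\]
This polynomial is binary and has degree less than $L$. We have $(1-z)p(z)=s_z(z^g)$, where
\[
s_z(v)=1-v+(1-z)a_d^+(z)\,v^2+(1-z)b_d^+(z)\,v^3 .
\]
Note that $2(1-z)a_d^+=1-z^d+(1-z)a_d$, and likewise for $b_d^+$. Put $\nu(z)=1+|1-z|\sqrt d$. On $|z|=1$, \eqref{eq:golay} and Bernstein's inequality give
\[
\|s_z\|\ge c_0\nu(z),\qquad \|\partial_zs_z\|\le C_0d\,\nu(z).
\]

Divide the circle into $g$ equal arcs, and fix a point $z_0$ in one of them. On this arc $\nu$ is comparable to $\nu(z_0)$, so $\|s_z-s_{z_0}\|\le C_0\eta^4\nu(z_0)$. Factor $s_{z_0}(v)=\prod_{t=1}^3(1-\zeta_tv)$, allowing $\zeta_t=0$. Outside three arcs of $|v|=1$, each of length $2\eta$,
\[
|s_{z_0}(v)|\ge(\eta/\pi)^3\prod_t(1+|\zeta_t|)\ge(\eta/\pi)^3\|s_{z_0}\| .
\]
For small $\eta$ it follows that $|p(z)|\ge c_0\eta^3\sqrt d$ on the chosen arc, except on a set of length at most $6\eta/g$. Let $\mathcal N$ be the union of these exceptional sets.

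We bound the mass of $x$ on $\mathcal N$ as in Gallagher's proof of the large sieve~\cite{Gallagher}. With integrals taken in arc length over the circle,
\[
\sum_{\text{arcs}}\sup|x|^2\le\frac g{2\pi}\int|x|^2+2\int|x||x'|\le(g+4\pi n)\|x\|^2 .
\]
Hence $\frac1{2\pi}\int_{\mathcal N}|x|^2\le\eta(1+4\pi n/g)\|x\|^2\le\frac12\|x\|^2$ for small $\eta$, since $n/g\le C$. We conclude that $\|px\|^2\ge c_0\eta^6d\|x\|^2\ge cn\|x\|^2$. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}
For each step of the staircase and each frequency band, we choose a weighted norm in which that step dominates the others. This gives a left inverse of $\Psi$ that is small on the band. A partition of unity then joins these inverses.

\subsection{Frequency Bands}
Write $w=e^{\ii\omega}$ with $|\omega|\le\pi$, and define
\[
\mathcal B_i=\Big\{\frac1{2h_{i+1}}\le|\omega|\le\frac\pi{h_i}\Big\}\quad(0\le i<q),\qquad
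\mathcal B_q=\Big\{|\omega|\le\frac\pi{h_q}\Big\}.
\]
We have $\psi=1+\sum_{l=1}^{K-1}\sum_{k=0}^{q-1}u^{lD}(g_{l,k}+f_{l,k})$, where, with $N=A_{l,k}^2$,
\[
g_{l,k}=\tfrac12u^{2k}(1-w^{h_k})\big(a_N(w^{h_k})+ub_N(w^{h_k})\big),\qquad
f_{l,k}=\tfrac12u^{2k}(1+u)(1-w^{Nh_k}).
\]
In this appendix, norms of polynomials are taken in $u$ with $w$ fixed. Thus $\|f_{l,k}\|\le\sqrt2$, and \eqref{eq:golay} gives $\|g_{l,k}\|=A_{l,k}|1-w^{h_k}|/\sqrt2$. Also $A_{l,k}=A_{l,i}Q^{l(i-k)}$, and on $\mathcal B_i$ we have $|1-w^{h_k}|\le\pi\min(1,Q^{K(k-i)})$. Since $1\le l<K$, it follows that on $\mathcal B_i$
\begin{equation}\label{eq:size}
\|g_{l,k}\|\le\pi A_{l,i}Q^{-\max(k-i,0)},\qquad\text{and}\qquad
\|g_{l,i}\|\ge cA_{l,i}Q^{-K}\ \text{ if }i<q .
\end{equation}
The last bound uses $Q^{-K}/2\le h_i|\omega|\le\pi$.

\subsection{Weighted Norms}
Fix a step $0\le d<K$ and a band $0\le i\le q$, with $d=0$ if $i=q$. Define $\mu>0$ and $\Omega=\Omega_{d,i}$ by
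\[
\begin{array}{lll}
\mu^{-D}=Q^{q-i}\Lambda^{K-2d},\quad&\Omega=J^{K+7}/h_i,\quad&\text{if }d<K-1,\\[2pt]
\mu^{-D}=\Lambda^{K-2d},&\Omega=J^7,&\text{if }d=K-1.
\end{array}
\]
Direct substitution gives
\begin{equation}\label{eq:dom}
\mu^{(l-d)D}A_{l,i}/A_{d,i}\le\Lambda^{-(l-d)^2}\qquad(0\le l<K).
\end{equation}
There is equality in the first case. In the second there is an extra factor $Q^{(l-d)(q-i)}\le1$.

Put $\bar\mu=\max(\mu,1/\mu)$. Then $\bar\mu^D$ is at most $Q^{q-i}\Lambda^K$ in the first case and at most $\Lambda^K$ in the second. From \eqref{eq:par}, $D=6q^2$ and $H+2q\le(K+1)D$, we obtain
\begin{equation}\label{eq:mu}
\bar\mu^{2q}\le Q,\qquad \bar\mu^{H+2q}\le\Omega .
\end{equation}

For a Laurent polynomial $x(u)$, let $\|x\|_\mu=\|x(\mu u)\|$. We use the same symbol for the induced operator norms. By \eqref{eq:mu}, a map $F$ between spaces $\mathcal P_N$ with $N\le H+2q$ satisfies
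\begin{equation}\label{eq:convert}
\|F\|\le\Omega\|F\|_\mu .
\end{equation}
If $x$ and $y$ have exponents in $[-H,H]$, then
\begin{equation}\label{eq:prod}
c\|x\|_\mu\|y\|_\mu\le\|xy\|_\mu\le C\|x\|_\mu\|y\|_\mu .
\end{equation}
For $\mu=1$ this follows by compactness, because a product of nonzero Laurent polynomials is nonzero. Rescaling $u$ gives the same constants for all $\mu$.

Now write
\[
u^{-dD}\psi/A_{d,i}=s+s',\qquad
s=\begin{cases}1,&d=0,\\ A_{d,i}^{-1}\sum_{k<q,\ k\le i+4K}g_{d,k},&d\ge1.\end{cases}
\]
On $\mathcal B_i$ we claim that
\begin{equation}\label{eq:split}
cQ^{-K-1}\le\|s\|_\mu\le CQ,\qquad \|s'\|_\mu\le CQ/\Lambda .
\end{equation}
Each $g_{l,k}$ and $f_{l,k}$ has degree less than $2q$ in $u$, so weighting changes its norm by a factor at most $Q$. The $g_{d,k}$ occupy disjoint powers of $u$, and \eqref{eq:size} gives the bounds on $s$. The remainder $s'$ has at most $C$ terms, of three kinds.
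\begin{itemize}
\item The terms from steps $l\ne d$, including the constant term of $\psi$ when $d\ge1$, are bounded by \eqref{eq:size} and \eqref{eq:dom}.
\item The terms $g_{d,k}$ with $k>i+4K$ gain the factor $Q^{-4K}=1/\Lambda$ in \eqref{eq:size}.
\item The terms $f_{d,k}$ occur only for $d\ge1$, and are then divided by $A_{d,i}\ge\Lambda$.
\end{itemize}
This proves \eqref{eq:split}.

\subsection{An Inverse for Each Band}
Let $\tau_{d,i}=(h_iA_{d,i})^2$. Since $\Lambda^{d(K-d)}\le J$, we have
\begin{equation}\label{eq:tau}
\tau_{d,i}\le J^{2K+2},\qquad \tau_{K-1,i}\ge J^{2K-2},\qquad
\tau_{d+1,i}\le J^4\tau_{d,i},\qquad 1\le\frac{\tau_{d,k+1}}{\tau_{d,k}}\le Q^{2K}.
\end{equation}
We construct left inverses $F_{d,i}$ of $\Psi$ with $\|F_{d,i}\|\le J^{O(1)}\Omega_{d,i}/A_{d,i}$ on $\mathcal B_i$. Since $|1-w|\le\pi/h_i$ there, this implies
\begin{equation}\label{eq:cost}
\|(1-w)F_{d,i}(w)\|^2\le J^{O(1)}\,\Omega_{d,i}^2/\tau_{d,i}\qquad\text{on }\mathcal B_i .
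\end{equation}

\emph{The case $d=0$.} Let $F_*y=y/\psi\bmod u^H$. Since $\psi(0,w)=1$, the entries of $F_*$ are polynomials in $w$, and $F_*\Psi=I$. The polynomial $x=F_*y$ satisfies $x=(y-s'x)\bmod u^H$. Hence \eqref{eq:prod} and \eqref{eq:split} give $\|x\|_\mu\le2\|y\bmod u^H\|_\mu$ on $\mathcal B_i$, and so $\|F_*\|\le2\Omega_{0,i}$ there. We take $F_{0,i}=F_*$ for every $i$. As the bands cover the circle, $\|F_*\|\le n^C$ everywhere on it.

\emph{The case $d\ge1$.} We use the Landweber iteration~\cite{Landweber}. Let $\mathsf S:\mathcal P_H\to\mathcal P_{H+2q}$ be multiplication by $s$, and let $\mathsf S^\dagger$ be its adjoint for the weighted inner products. On $|w|=1$, the entries of $\mathsf S^\dagger$ are polynomials in $1/w$ of degree at most $\deg_ws$. For $y\in\mathcal P_{2H}$, let $\Pi y$ be the part of $u^{-dD}y/A_{d,i}$ with exponents in $[0,H+2q)$. Then $\|\Pi\|\le1/A_{d,i}$. Define
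\[
V=I-Q^{-3}\mathsf S^\dagger\Pi\Psi,\qquad
F_{d,i}=Q^{-3}\sum_{t=0}^{\Lambda^2-1}V^t\mathsf S^\dagger\Pi+V^{\Lambda^2}F_* .
\]
The sum telescopes against $\Psi$, so $F_{d,i}\Psi=(I-V^{\Lambda^2})+V^{\Lambda^2}=I$ identically.

On $\mathcal B_i$, \eqref{eq:prod} and \eqref{eq:split} show that $\|\Pi\Psi-\mathsf S\|_\mu\le CQ/\Lambda$, and that $Q^{-3}\mathsf S^\dagger\mathsf S$ has spectrum in $[cQ^{-2K-5},C/Q]$. Therefore
\[
\|V\|_\mu\le1-cQ^{-2K-5}+\frac{C}{Q\Lambda}\le1-\frac1\Lambda ,
\]
where we used $\Lambda=Q^{4K}\ge Q^{2K+6}$. By \eqref{eq:convert},
\[
\|F_{d,i}\|\le\Omega\Lambda^2/A_{d,i}+\Omega e^{-\Lambda}n^C\le J^{O(1)}\Omega/A_{d,i}\qquad\text{on }\mathcal B_i ,
\]
because $\Lambda\ge n^c$. This proves \eqref{eq:cost}.

We need two more properties of $F_{d,i}$. First, on the whole circle each factor in its definition has norm at most $n^C$, so
\begin{equation}\label{eq:crude}
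\|F_{d,i}\|\le n^{C\Lambda^2}\le e^{\Lambda^3}.
\end{equation}
Second, $\deg_wg_{d,k}\le A_{d,k}^2h_k\le\tau_{d,k}$, and \eqref{eq:tau} gives $\deg_ws\le Q^{8K^2}\tau_{d,i}\le J^4\tau_{d,i}$. Each term of $F_{d,i}$ contains at most $\Lambda^2\le J$ factors $\mathsf S^\dagger$, and all its other factors are polynomial in $w$. Hence $F_{d,i}$ has delay at most $J^5\tau_{d,i}$.

\subsection{Joining the Bands}
For $1\le i\le q$, let $\kappa_i$ be the probability density on the circle proportional to
\[
\Big|h_i^{-1}\sum_{t=0}^{h_i-1}e^{\ii t\omega}\Big|^{2\Lambda^5}.
\]
The modulus being raised to a power is at least $1-h_i|\omega|$ everywhere, and at most $1-c$ for $1/(2h_i)\le|\omega|\le\pi$. Thus $\kappa_i$ has mass at most $Ch_i\Lambda^5e^{-c\Lambda^5}\le e^{-\Lambda^4}$ on the latter set.

Let $\Theta_i$ be the convolution of $\kappa_i$ with the indicator of $[-1/h_i,1/h_i]$. It takes values in $[0,1]$. It is within $e^{-\Lambda^4}$ of $1$ for $|\omega|\le1/(2h_i)$, and within $e^{-\Lambda^4}$ of $0$ for $|\omega|\ge3/(2h_i)$. Set $\Theta_0=1$, $\Theta_{q+1}=0$ and $\chi_i=\Theta_i-\Theta_{i+1}$. Then
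\[
\sum_{i=0}^q\chi_i=1,\qquad |\chi_i|\le1,\qquad |\chi_i|\le e^{-\Lambda^4}\ \text{ off }\mathcal B_i .
\]
For $i<q$, the trigonometric polynomial $\chi_i$ has degree at most $\Lambda^5h_{i+1}\le J^3h_i$.

Now fix $0\le j<n$. For $i<q$, let $d(i)$ be the largest $d\in\{1,\dots,K-1\}$ with $J^6\tau_{d,i}\le j$, or $0$ if there is none. Let $d(q)=0$. Define
\[
\Phi_j=\sum_{i=0}^q\chi_iF_{d(i),i}=F_*+\sum_{i:\,d(i)\ge1}\chi_i\big(F_{d(i),i}-F_*\big).
\]
Clearly $\Phi_j\Psi=I$. In the second expression, $F_*$ has delay $0$, and term $i$ has delay at most
\[
J^3h_i+J^5\tau_{d(i),i}\le J^6\tau_{d(i),i}\le\min(j,J^{2K+8}).
\]

To bound the norm, use the first expression. By \eqref{eq:crude}, term $i$ is smaller than any fixed negative power of $n$ off $\mathcal B_i$. On $\mathcal B_i$ we apply \eqref{eq:cost} with $d=d(i)$.
\begin{itemize}
\item If $i<q$ and $d<K-1$, maximality gives $j+1\le J^6\tau_{d+1,i}\le J^{10}\tau_{d,i}$. The right side of \eqref{eq:cost} is then at most $J^{2K+O(1)}/(j+1)$.
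\item If $d=K-1$ or $i=q$, then $\Omega_{d,i}=J^7$ and $\tau_{d,i}\ge J^{2K-2}$. The right side is at most $J^{O(1)-2K}$. This is again at most $J^{2K+O(1)}/(j+1)$, since $j+1\le n\le CJ^{4K}$.
\end{itemize}
There are $q+1\le J$ terms, and summing them completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BS} D.~A. Barmherzig and J. Sun, Towards practical holographic coherent diffraction imaging via maximum likelihood estimation, arXiv:2105.11512.
\bibitem{BSLLC} D.~A. Barmherzig, J. Sun, P.-N. Li, T.~J. Lane and E.~J. Cand\`es, Holographic phase retrieval and reference design, arXiv:1901.06453.
\bibitem{Dual} D.~A. Barmherzig, J. Sun, P.-N. Li, T.~J. Lane and E.~J. Cand\`es, Dual-reference design for holographic coherent diffraction imaging, arXiv:1902.02492.
\bibitem{CT} T.~M. Cover and J.~A. Thomas, Determinant inequalities via information theory, \emph{SIAM J. Matrix Anal. Appl.} 9 (1988).
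\bibitem{Gallagher} P.~X. Gallagher, The large sieve, \emph{Mathematika} 14 (1967).
\bibitem{Golay} M.~J.~E. Golay, Complementary series, \emph{IRE Trans. Inform. Theory} 7 (1961).
\bibitem{HERALDO} M. Guizar-Sicairos and J.~R. Fienup, Holography with extended reference by autocorrelation linear differential operation, \emph{Opt. Express} 15 (2007).
\bibitem{Learned} R. Hyder, Z. Cai and M.~S. Asif, Solving phase retrieval with a learned reference, arXiv:2007.14621.
\bibitem{Landweber} L. Landweber, An iteration formula for Fredholm integral equations of the first kind, \emph{Amer. J. Math.} 73 (1951).
\bibitem{URA} S. Marchesini et al., Massively parallel X-ray holography, \emph{Nature Photonics} 2 (2008).
\bibitem{Martin} A.~V. Martin et al., X-ray holography with a customizable reference, \emph{Nature Communications} 5 (2014), doi:10.1038/ncomms5661.
\bibitem{Rudin} W. Rudin, Some theorems on Fourier coefficients, \emph{Proc. Amer. Math. Soc.} 10 (1959).
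\bibitem{Vai} P.~P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}, Prentice Hall, 1993.
\end{thebibliography}

\end{document}
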